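\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\snr}{snr}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\smallskip{\it #1.}~}{\hfill$\Box$\par\medskip}

\begin{document}\sloppy

\begin{frontmatter}
\title{The Detection Limit of Normality Tests for Multivariate Dependent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Filtering makes a signal look Gaussian. We determine how many samples a normality test needs to see through an unknown filter. Symmetric sub-Gaussian sources of kurtosis $\kappa\neq0$ reach $p$ sensors through an unknown channel of length $L$, at signal-to-noise ratio $\rho$, in Gaussian noise of unknown spectrum. For small $\rho$ and any $p$, every test needs of the order of $L/\rho^4$ samples. A form of Mardia's kurtosis, computed on a long time embedding, has a guaranteed finite-sample level and attains this order, apart from $O(pL\log(2pL))$ samples spent on whitening. For whitened data, long channels and weak signals, a windowed kurtosis has power $\Phi(\mu-z_\alpha)$, where $\mu^2=\nu\kappa^2\rho^4N/(8L)$ and $\nu=0.5746\ldots$ is the $L^2$ autoconvolution constant. This is the exact minimax power among all tests whenever $\mu^2\le c\sqrt p$. The lower bounds rest on a dimension-free inequality for random determinants.
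\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}

Higher-order statistics are the usual means of detecting a weak signal in noise of unknown spectrum. Whatever second-order statistics reveal can then be blamed on the noise \citep{TandS08}, so that detection amounts to a normality test. But the signal has often crossed a long unknown channel, and filtering brings it close to a Gaussian process \citep{Mall67}. One would like to know how long a record must be for the departure from normality to be visible, and which statistic sees it first.

To state the question, consider the real $p$-variate process
\begin{equation}\label{eq-model}
x(n)=\sum_{k=0}^{L-1}A_k\,s(n-k)+v(n),\qquad S(\tau)=\E\{x(n)x(n-\tau)^T\}.
\end{equation}
The entries of the vectors $s(n)\in\RR^p$ are independent copies of a standardized variable $\xi$. The noise $v$ is Gaussian, stationary, zero-mean and independent of $s$, and its covariance vanishes at lags $|\tau|\ge L$. The $p\times p$ matrices $A_k$ and the noise covariance are unknown. Zero columns, and hence fewer sources, are allowed, and so is $v=0$.

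Let $X(n)=[x(n)^T,\dots,x(n+L-1)^T]^T$ be the time embedding, of dimension $d=pL$. Denote by $\Sigma$ its covariance, assumed invertible, and by $\Sigma_s$ the part of $\Sigma$ due to the sources. The signal-to-noise ratio is the share of the sources in the whitened power:
\[
\snr(x)=\tr(\Sigma^{-1}\Sigma_s)/d\ \in[0,1].
\]
\begin{quote}
\textbf{Problem P:} Given $L$ and $x(1),\dots,x(N)$, test
\[
H:\ A_0=\dots=A_{L-1}=0\quad versus\quad \bar H:\ \snr(x)\ge\rho .
\]
\end{quote}
The \emph{level} of a test is its largest rejection probability under $H$. Its \emph{power} is its smallest rejection probability under $\bar H$.

Normality tests for colored processes have been built on the bispectrum \citep{Hini82}, on the characteristic function \citep{Epps87} and on cumulants \citep{GianT94,LobaV04}. ElBouch, Michel and Comon \citep{ElboMC21} derived the null mean and variance of Mardia's kurtosis \citep{Mard70} for colored samples, in closed form for dimensions one and two. They also observed in simulation that a filtered signal in Gaussian noise is detected earlier after a time embedding of dimension two. That observation is our starting point. These works calibrate a given statistic for a fixed process, and do not bound what other tests could achieve. Such bounds exist for independent samples. When $p=L=1$ the limit is $N\asymp\rho^{-4}$, and the kurtosis attains it \citep{JinSDAF05}. One non-Gaussian direction in high dimension is treated in \citep{SzekBGG24}, and the estimation of instantaneous mixtures in \citep{AuddY23}. For a given mixture, the likelihood is there a product over the samples, which is no longer true for (\ref{eq-model}). We know of no earlier detection limit for a channel of growing length.

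\smallskip
\textbf{Contribution.}
We prove that the detection limit of Problem P is $N\asymp L/\rho^4$, with constants independent of $p$. It is attained by Mardia's kurtosis once the embedding is as long as the channel, up to the cost of whitening. With an embedding of fixed length, the same statistic responds only at $N\asymp L^2/\rho^4$ (Remark \ref{rem-length}). For whitened data we go further and find the minimax power itself, together with the optimal embedding window. The converse for this exact power covers an initial segment of the power curve when $p$ is fixed, and the whole curve when $p\to\infty$.

The lower bounds follow the second moment method \citep{IngsS03}. The new ingredient is Proposition \ref{prop-overlap}, which evaluates the correlation between the likelihood ratios of two arbitrary weak mixtures of independent sources.

\medskip
The tests and the main theorems are stated in Section \ref{sec-kurt}, and the tools are developed in Section \ref{sec-tools}. Sections \ref{sec-pair} and \ref{sec-window} analyze the two tests. Section \ref{sec-lower} proves the lower bounds. Standard inequalities and the construction of the least favorable channels are left to Section \ref{sec-app}.

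\section{Mardia's kurtosis of a time embedding}\label{sec-kurt}

\begin{assumption}[Sources]\label{ass}
The variable $\xi$ is symmetric, $\E\xi^2=1$, $\kappa=\E\xi^4-3\neq0$, and $\E e^{c\xi^2}<\infty$ for some $c>0$.
\end{assumption}
This holds for binary and uniform sources, for instance, and is assumed throughout. Symmetry and the tail condition serve only in the lower bounds: for the tests, $\E\xi=0$ and $\E\xi^8<\infty$ can replace them.

The letters $c,C$ denote positive constants that may depend on the law of $\xi$, but never on $p,L,N$ or $\rho$. For a matrix, $\|M\|$ is the spectral norm, $\|M\|_F$ the Frobenius norm, and $|M|_4^4=\sum_{i,j}|M_{ij}|^4$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$.

Mardia's excess kurtosis of the embedded vector can be written as
\begin{equation}\label{eq-mardia}
\E\{(X^T\Sigma^{-1}X)^2\}-d(d+2)=\Var\{X^T\Sigma^{-1}X\}-2d .
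\end{equation}
It compares the fluctuations of the energy in a window with those of a Gaussian process. Both of our tests estimate a quantity of this kind.

\subsection{Arbitrary noise spectrum}

Let $K=\lfloor N/(7L)\rfloor$, and let $G$ be the pseudo-inverse of
\[
\hat\Sigma=\frac1K\sum_{b=0}^{K-1}W_b,\qquad W_b=\frac1L\sum_{n=3Lb+1}^{3Lb+L}X(n)X(n)^T .
\]
For $1\le b\le K$, put $n_b=3LK+4L(b-1)+1$ and $\psi_b=\psi(X(n_b),X(n_b+2L))$, where
\[
\psi(X,X')=\tfrac14\big(X^TGX-X'^TGX'\big)^2-\big(X^TGX'\big)^2 .
\]
If $G$ is replaced by $\Sigma^{-1}$, the mean of $2\psi_b$ is (\ref{eq-mardia}). Comparing norms with inner products is a known idea for independent samples \citep{HimeY14,TanV18}. The \emph{pairwise test} rejects $H$ when
\begin{equation}\label{eq-pairtest}
\Big(\sum_b\psi_b\Big)^2>2\log(2/\alpha)\sum_b\psi_b^2 .
\end{equation}

\begin{theorem}[Detection limit]\label{th-rate}
Let $\alpha,\beta\in(0,1)$, $\rho\in(0,1]$ and $p,L\ge1$.

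(i) The pairwise test has level at most $\alpha$ for every $N\ge7L$. Its power is at least $1-\beta$ as soon as
\[
N\ge C_{\alpha,\beta}\,L\big(\rho^{-4}+p\log(2pL)\big).
\]
If only processes for which $\Sigma$ has condition number at most $\Gamma$ are considered, and $G=I$ is used, then $N\ge C_{\alpha,\beta}\Gamma^4L\rho^{-4}$ suffices.

(ii) Every test of level at most $\alpha$ has power at most
\[
\alpha+C\rho^2\sqrt{1+N/L}.
\]
This remains true if $x$ is known to have spectral density $I$ under both hypotheses.
\end{theorem}

\subsection{Whitened data}

Call $x$ \emph{$\eta$-white} if $\|\sum_\tau S(\tau)e^{-i\omega\tau}-I\|\le\eta$ for all $\omega$. This describes data that have been whitened up to an unknown error, $L$ being the length of the channel after whitening.

A \emph{window} is a probability vector $w$ on $\{0,\dots,2L-1\}$. Put
\[
Q(n)=\sum_kw_k|x(n+k)|^2,\qquad g(\tau)=\sum_kw_kw_{k+\tau},
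\]
and let $\hat V$ be the empirical variance of $Q(1),\dots,Q(N-2L)$. Let $\hat S_1(\tau)$ and $\hat S_2(\tau)$ be the averages of $x(n)x(n-\tau)^T$ over $N/8<n\le3N/8$ and over $5N/8<n\le7N/8$. The \emph{windowed kurtosis} is $t_w=\mathrm{sign}(\kappa)(\hat V-\hat V_0)/\sigma_w$, where
\[
\hat V_0=2\sum_{|\tau|<L}g(\tau)\tr\big(\hat S_1(\tau)^T\hat S_2(\tau)\big),\qquad
\sigma_w^2=\frac{8p^2}{N}\|w*w\|_2^2 .
\]
For fixed $p$ it costs $O(N\log N)$ operations. The best window comes from an extremal problem that arose in additive number theory \citep{Gree01}.

\begin{theorem}[\citep{Whit22,Verg26,OrteRS26}]\label{th-auto}
Among probability densities $f$ on $[0,1]$, the quantity $\|f*f\|_2^2$ attains its minimum $\nu$ at a density $f_\star$. The set $\{f_\star>u\}$ has measure at most $C/u^2$, and $0.57463<\nu<0.57465$.
\end{theorem}
Existence and the measure bound are Corollary 5.7 and Proposition 5.5 of \citep{Verg26}. They also follow from Theorem 1.3 and formula (1.7) of \citep{OrteRS26}, which show that allowing signed $f$ does not lower the minimum. The numerical bounds are Theorem 1 of \citep{Whit22}.

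\begin{theorem}[Minimax power]\label{th-exact}
Restrict both hypotheses to $\eta$-white processes, and let $\Pi^\star$ be the supremum of the power over tests of level at most $\alpha$. Let $L\to\infty$, $\rho\to0$ and $\eta\to0$ (possibly $\eta=0$), with $p$ varying arbitrarily, and suppose that
\[
\frac{\nu\kappa^2\rho^4N}{8L}\longrightarrow\mu^2,\qquad 0<\mu<\infty .
\]

(i) $\liminf\Pi^\star\ge\Phi(\mu-z_\alpha)$. This is achieved by rejecting $H$ when $t_w>z_\alpha+o(1)$, with $w$ a smoothed and sampled version of $f_\star$.

(ii) There is $c_0>0$, depending only on the law of $\xi$, such that if $\mu^2\le c_0\sqrt p$ eventually, then
\[
\boxed{\ \Pi^\star\longrightarrow\Phi(\mu-z_\alpha).\ }
\]
\end{theorem}

\section{Statistical and determinantal tools}\label{sec-tools}

The proofs use four lemmas.\\
\indent - Lemma \ref{lem-quad} recalls the moments of quadratic forms.\\
\indent - Lemma \ref{lem-mix} writes the correlation of two likelihood ratios as the mean of a power of a random determinant.\\
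\indent - Lemma \ref{lem-det}, the central step, evaluates this mean.\\
\indent - Lemma \ref{lem-prior} provides random channels that are hard to detect.

\subsection{Quadratic forms}

\begin{lemma}\label{lem-quad}
Let $\varepsilon$ have independent entries, each distributed as $\xi$ or as $\mathcal N(0,1)$, and let $Y=\varepsilon^TP\varepsilon-\tr P$. Then $\E Y^4\le C\|P\|_F^4$. If $P$ is symmetric, then $\E Y^2=2\|P\|_F^2+\kappa\sum_i'P_{ii}^2$, where the sum runs over the entries distributed as $\xi$.
\end{lemma}
The bound is Whittle's inequality \citep{Whit60}, and the identity follows by expanding the square. By Wold's decomposition, $v$ is a moving average of length $L$ of at most $p$ Gaussian white noises. Hence $x$ is a moving average of length $L$ of a sequence $\varepsilon(n)\in\RR^{2p}$ to which the lemma applies. In particular, two segments of $x$ whose time indices differ by at least $L$ are independent.

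\subsection{Correlation of two likelihood ratios}

Let $\mathcal A$ be a real square matrix with $\|\mathcal A\|<1$. Let $s$ have independent entries distributed as $\xi$, and let $u$ be an independent standard normal vector. Denote by $\Lambda_{\mathcal A}$ the density of
\begin{equation}\label{eq-y}
y=\mathcal As+(I-\mathcal A\mathcal A^T)^{1/2}u
\end{equation}
with respect to $\mathcal N(0,I)$, and by $\E_0$ the expectation under $\mathcal N(0,I)$. For a complex matrix $B$ with $\|B\|<1$, $\det(I-B)^{-1/2}$ means $\exp\sum_{k\ge1}\tr(B^k)/(2k)$.

The next lemma treats $\xi$ as a Gaussian scale mixture whose variance $1+\delta$ is allowed to be complex.

\begin{lemma}\label{lem-mix}
There is a bounded complex random variable $\delta$, with $\E\delta=0$ and $\E\delta^2=\kappa/3$, such that for $\|\mathcal A\|,\|\mathcal A'\|\le c$,
\[
\E_0\{\Lambda_{\mathcal A}\Lambda_{\mathcal A'}\}=\E\det(I-DMD'M^T)^{-1/2},\qquad M=\mathcal A^T\mathcal A' .
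\]
Here $D$ and $D'$ are diagonal, and all their diagonal entries are independent copies of $\delta$.
\end{lemma}

\begin{proof}
The function $\phi(z)=\E e^{z\xi-z^2/2}$ is even and entire, and $|\phi(z)|\le Ce^{C|z|^2}$. Write $\phi(z)=\sum_ka_k(z^2/2)^k/k!$. Then $a_0=1$, $a_1=0$, $a_2=\kappa/3$, and Cauchy's estimates give $|a_k|\le(b/3)^k$ for some $b>0$. Let $\delta=be^{i\theta}$, where $\theta$ has the nonnegative density $(2\pi)^{-1}(1+2\sum_{k\ge1}a_kb^{-k}\cos k\theta)$. Then $\E\delta^k=a_k$, so that $\phi(z)=\E e^{\delta z^2/2}$.

For complex symmetric $B$ with $\|B\|<1/4$, put
\[
\lambda_B(y)=\det(I+B)^{-1/2}\exp\big(\tfrac12y^TB(I+B)^{-1}y\big).
\]
If $B$ is real, this is the density of $\mathcal N(0,I+B)$ with respect to $\mathcal N(0,I)$, and Gaussian integration gives
\[
\E_0\{\lambda_Be^{z^Ty-|z|^2/2}\}=e^{z^TBz/2},\qquad
\E_0\{\lambda_B\lambda_{B'}\}=\det(I-BB')^{-1/2}
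\]
for real $z$. Since $|\lambda_B(y)|$ is bounded by a multiple of $e^{|y|^2/6}$, both identities extend analytically to complex $B,B'$. Now
\[
\E_0\{\Lambda_{\mathcal A}e^{z^Ty-|z|^2/2}\}=\prod_i\phi\big((\mathcal A^Tz)_i\big)=\E\,e^{z^T\mathcal AD\mathcal A^Tz/2}.
\]
Uniqueness of the Laplace transform yields $\Lambda_{\mathcal A}=\E\,\lambda_{\mathcal AD\mathcal A^T}$, the mean being over $D$. The second identity then gives the result.
\end{proof}

\begin{lemma}\label{lem-det}
Let $J$ be a real symmetric matrix of any size, with zero diagonal and $\zeta=\|J\|\le c$. Let $D=\mathrm{diag}(\delta_k)$ be as above. Put $F=|J|_4^4$ and $\Psi=\det(I-DJ)^{-1/2}$. Then
\[
\E|\Psi|^2\le e^{CF},\qquad \big|\E\Psi-e^{\kappa^2F/48}\big|\le C\zeta e^{CF}.
\]
\end{lemma}

\begin{proof}
We use rank-one updates, as is customary for random matrices, and the inequalities (E1)--(E3) of Appendix \ref{app-ineq}. The matrix $R=J(I-DJ)^{-1}$ is complex symmetric, $\|R\|\le2\zeta$, and $R=J+JDR$. Let $h$ be the vector of its diagonal entries, and $q=|h|^2$. If $\delta_k$ is increased by a bounded amount $t$, then $\det(I-DJ)$ is multiplied by $1-tR_{kk}$, and
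\begin{equation}\label{eq-update}
R_{ij}\ \text{ becomes }\ R_{ij}+t_kR_{ik}R_{kj},\qquad t_k=\frac{t}{1-tR_{kk}}=t+O(\zeta).
\end{equation}
The symmetric matrix $U=(|R_{ij}|^2)$ has row sums at most $4\zeta^2$. With $\circ$ denoting the entrywise product, it follows that
\begin{equation}\label{eq-schur}
\|R\circ R\|\le\|U\|\le4\zeta^2,\qquad \|U\|_F^2=|R|_4^4 .
\end{equation}

\emph{Step 1: mean of $R$.} Let $R^{(k)}$ be the value of $R$ when $\delta_k$ is set to zero. It is independent of $\delta_k$, and $\E\delta_k=0$. By (\ref{eq-update}),
\[
|\E\{\delta_kR_{kj}\}|=|\E\{\delta_k(R_{kj}-R^{(k)}_{kj})\}|\le C\,\E\{|R_{kk}||R_{kj}|\}.
\]
Since $\sum_j|R_{kj}|^2\le4\zeta^2$ and $\E R-J=J\,\E\{DR\}$, we get
\begin{equation}\label{eq-mean}
|\E\tr(DR)|\le C\,\E q,\qquad \|\E R-J\|_F^2\le C\zeta^4\,\E q .
\end{equation}

\emph{Step 2: fluctuations of $R$.} As $J$ has zero diagonal, $|\E h|^2\le C\zeta^4\E q$. By (E1) and (\ref{eq-update}), $\E|h-\E h|^2\le C\,\E|R|_4^4$. For small $\zeta$ this gives $\E q\le C\,\E|R|_4^4$. Next, apply (E2) to each entry of $R$ and use (\ref{eq-schur}):
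\[
\E|R-\E R|_4^4\le C\,\E\sum_{i,j}\Big(\sum_k|R_{ik}|^2|R_{kj}|^2\Big)^2=C\,\E\|U^2\|_F^2\le C\zeta^4\,\E|R|_4^4 .
\]
Moreover $|\E R-J|_4^4\le C\zeta^2\|\E R-J\|_F^2\le C\zeta^6\,\E|R|_4^4$. Therefore
\[
\E|R-J|_4^4\le C\zeta^4\,\E|R|_4^4\le C\zeta^4\big(F+\E|R-J|_4^4\big).
\]
For small $\zeta$ the last term is absorbed on the left, and
\begin{equation}\label{eq-closed}
\E|R-J|_4^4\le C\zeta^4F,\qquad \E|R|_4^4\le CF,\qquad \E q\le CF .
\end{equation}

\emph{Step 3: exponential moments.} Let $W=\log|\Psi|^2$. When $J$ is replaced by $\theta J$, we have $\theta\,\partial_\theta W=\mathrm{Re}\tr(DR)$. Its mean is $O(\theta^4F)$ by (\ref{eq-mean}) and (\ref{eq-closed}). Integrating over $\theta\in[0,1]$ gives $|\E W|\le CF$. Changing $\delta_k$ moves $W$ by at most $C|R_{kk}|$, so (E3) gives $\E e^{W-\E W}\le\E e^{C_1q}$ for a constant $C_1$.

By (\ref{eq-update}) and the convexity of $|h|^2$, changing $\delta_k$ lowers $q$ by at most $C|((R\circ R)\bar h)_k|$. By (\ref{eq-schur}), the squares of these amounts sum to at most $C\zeta^4q$. A second use of (E3), followed by Jensen's inequality, gives for small $\zeta$
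\[
\E e^{C_1(q-\E q)}\le\E e^{C\zeta^4q}\le\big(\E e^{C_1q}\big)^{1/2}.
\]
Hence $\E e^{C_1q}\le e^{2C_1\E q}\le e^{CF}$, which proves the first claim.

\emph{Step 4: concentration of $h^Th$.} Write $h_i=\sum_kJ_{ik}^2\delta_k+\tilde h_i$. Changing $\delta_k$ by $t$ moves $\tilde h_i$ by
\[
(t_k-t)R_{ik}^2+t(R_{ik}-J_{ik})(R_{ik}+J_{ik}).
\]
Also $\E\tilde h=\E h$. Thus (E1), (\ref{eq-closed}) and the Cauchy--Schwarz inequality give $\E|\tilde h|^2\le C\zeta^2F$. Since $\E\delta^2=\kappa/3$, we obtain $|\E h^Th-\kappa F/3|\le C\zeta F$.

Changing $\delta_k$ moves $h^Th$ by at most $C|((R\circ R)h)_k|+C\sum_i|R_{ik}|^4$. The squares sum to at most $C\zeta^4(q+|R|_4^4)$, so $\Var\{h^Th\}\le C\zeta^4F$. The same argument bounds $\Var q$. Altogether,
\begin{equation}\label{eq-hh}
\E|h^Th-\kappa F/3|^2\le C\zeta^2(F+F^2),\qquad \E q^2\le C(F+F^2).
\end{equation}

\emph{Step 5: a differential equation.} Let $Z(\theta)=\E\det(I-\theta DJ)^{-1/2}$, so that $Z'(1)=\frac12\sum_k\E\{\delta_kR_{kk}\Psi\}$. Put $\omega_k=R^{(k)}_{kk}$, and let $\Psi^{(k)}$ be the value of $\Psi$ at $\delta_k=0$. Then $R_{kk}=\omega_k/(1-\delta_k\omega_k)$ and $\Psi=\Psi^{(k)}(1-\delta_k\omega_k)^{-1/2}$. Averaging over $\delta_k$ alone turns $\delta_kR_{kk}\Psi$ into
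\[
\tfrac\kappa2\,\omega_k^2\Psi^{(k)}+O\big(\zeta|\omega_k^2\Psi^{(k)}|\big).
\]
Since $\omega_k^2\Psi^{(k)}=R_{kk}^2\Psi\,(1+O(\zeta))$, it follows that
\[
Z'(1)=\tfrac\kappa4\,\E\{h^Th\,\Psi\}+O\big(\zeta\,\E\{q|\Psi|\}\big)=\tfrac{\kappa^2F}{12}Z(1)+O(\zeta e^{CF}),
\]
by (\ref{eq-hh}) and the first claim. Applied to $\theta J$, this reads $Z'(\theta)=\kappa^2F\theta^3Z(\theta)/12+O(\zeta e^{CF})$, uniformly for $0<\theta\le1$. Integrating from $Z(0)=1$ proves the second claim.
\end{proof}

Take $J=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. The determinants of the two lemmas then coincide, $\zeta=\|M\|$ and $F=2|M|_4^4$. We have proved the following.

\begin{proposition}\label{prop-overlap}
If $\|\mathcal A\|,\|\mathcal A'\|\le c$ and $M=\mathcal A^T\mathcal A'$, then in any dimension
\begin{align}
\E_0\{\Lambda_{\mathcal A}\Lambda_{\mathcal A'}\}&\le e^{C|M|_4^4},\label{eq-ov1}\\
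\E_0\{\Lambda_{\mathcal A}\Lambda_{\mathcal A'}\}&=e^{\kappa^2|M|_4^4/24}+O\big(\|M\|e^{C|M|_4^4}\big).\label{eq-ov2}
\end{align}
\end{proposition}

\subsection{Random channels}

For channels $A=(A_k)$ and $B=(B_k)$ of length $L$, put $A(\omega)=\sum_kA_ke^{-i\omega k}$ and
\[
\mathcal E(A)=\frac1p\sum_k\|A_k\|_F^2,\qquad [A,B]=\Big(\sum_\tau\Big|\sum_kA_k^TB_{k+\tau}\Big|_4^4\Big)^{1/4}.
\]

\begin{lemma}\label{lem-prior}
Let $f=1$ or $f=f_\star$. Let $r>0$, let $\ell\ge0$ be an integer, and let $T\ge T_0$, where $T_0$ is an absolute constant. For all $p$ and $L$ there is a random channel $A$ with the following properties, in which $A'$ is an independent copy of $A$ and $Y=L[A,A']^4/r^4$.

(a) $\sup_\omega\|A(\omega)\|^2\le(\ell+1)^2Tr$.

(b) $\E e^{\lambda Y}\le e^{C\lambda}$ for $0\le\lambda\le c\sqrt p$, where $c,C$ are absolute constants.

(c) If $f=1$ and $\ell=0$, then $\PP\{\mathcal E(A)\ge r/1000\}\ge1/2$.

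(d) If $\ell$ is fixed, $T\to\infty$ and $T/L\to0$, then, uniformly in $p$ and $r$,
\[
Y\le3\|f*f\|_2^2+o_P(1),\qquad \mathcal E(A)/r=\int_0^1\min(f,2^\ell)+o_P(1).
\]
\end{lemma}
The proof is given in Appendix \ref{app-prior}.

\section{Level and power of the pairwise test}\label{sec-pair}

\begin{lemma}\label{lem-white}
If $K\ge C_\beta\,p\log(2d)$, then under $\bar H$, with probability at least $1-\beta/2$,
\begin{equation}\label{eq-good}
\tr\{(G\Sigma)^2\}\le4d,\qquad \tr(G\Sigma_s)\ge\beta\rho d/4 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Sigma^{-1/2}X(n)=O\,E(n)$, where $E(n)$ stacks $\varepsilon(n-L+1),\dots,\varepsilon(n+L-1)$ and $OO^T=I$. The matrices $\tilde W_b=\Sigma^{-1/2}W_b\Sigma^{-1/2}$ are independent copies of $OWO^T$, where $W=L^{-1}\sum_{n=1}^LE(n)E(n)^T$ has mean $I$.

For a unit vector $u$, each of the at most $4pL$ entries of $Wu$ is a quadratic form in $\varepsilon$ whose matrix has squared Frobenius norm $1/L$. Lemma \ref{lem-quad} gives $\E|Wu|^2\le Cp$, and hence $\E\tilde W_b^2\preceq O\,\E\{W^2\}O^T\preceq CpI$. Apply inequality (B) of Appendix \ref{app-ineq} to the matrices $I-\tilde W_b\preceq I$. It shows that $\tilde\Sigma=K^{-1}\sum_b\tilde W_b\succeq I/2$, except with probability $de^{-cK/p}\le\beta/4$. In that case $\tr\{(G\Sigma)^2\}=\tr\tilde\Sigma^{-2}\le4d$.

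Let $B=\Sigma^{-1/2}\Sigma_s\Sigma^{-1/2}$, so that $\tr B\ge\rho d$. By the Cauchy--Schwarz inequality, $\tr(G\Sigma_s)=\tr(\tilde\Sigma^{-1}B)\ge(\tr B)^2/\tr(\tilde\Sigma B)$. The denominator has mean $\tr B$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-rate}(i)]
The $2K$ vectors $X(n_b)$, $X(n_b+2L)$ are i.i.d.\ and independent of $G$. We condition on $G$.

Under $H$, the law of $(X,X')$ is unchanged by the map $(X,X')\mapsto(X+X',X-X')/\sqrt2$. This map exchanges $\frac12(X^TGX-X'^TGX')$ and $X^TGX'$, and so changes the sign of $\psi$. The $\psi_b$ are therefore independent and symmetric. Hoeffding's inequality, applied conditionally on the $|\psi_b|$, bounds the probability of (\ref{eq-pairtest}) by $\alpha$.

Under $\bar H$, write $X^TGX=\varepsilon^TP\varepsilon$ with $P$ symmetric. Then $\|P\|_F^2=\tr\{(G\Sigma)^2\}=\E(X^TGX')^2$. At most $2d$ diagonal entries of $P$ belong to the sources, and their sum is $\tr(G\Sigma_s)$. Lemma \ref{lem-quad} gives
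\[
|\E\psi|=\frac{|\kappa|}2{\sum_i}'P_{ii}^2\ge\frac{|\kappa|}{4d}\big(\tr G\Sigma_s\big)^2,\qquad \E\psi^2\le C\|P\|_F^4 .
\]
On the event (\ref{eq-good}) we thus have $|\E\psi|\ge c_\beta\rho^2d$ and $\E\psi^2\le Cd^2$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1-\beta/2$,
\[
\Big|\sum_b\psi_b\Big|\ge c_\beta K\rho^2d-C_\beta d\sqrt K,\qquad \sum_b\psi_b^2\le C_\beta Kd^2 .
\]
So the test rejects when $K\ge C_{\alpha,\beta}\rho^{-4}$.

Finally, $G=I$ gives the same test as $G=I/\|\Sigma\|$. For the latter, $\tr\{(G\Sigma)^2\}\le d$ and $\tr(G\Sigma_s)\ge\rho d/\Gamma$. These bounds replace Lemma \ref{lem-white}.
\end{proof}

\section{Mean and variance of the windowed kurtosis}\label{sec-window}

Let $e_a(k)$ be the squared norm of column $a$ of $A_k$, and put
\[
m_w(x)=\frac{|\kappa|}{\sigma_w}\sum_{a=1}^p\|w*e_a\|_2^2 .
\]

\begin{proposition}\label{prop-clt}
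Let $L\to\infty$, $N/L\to\infty$ and $\eta\to0$, and suppose that $\max_kw_k=O(1/L)$. Uniformly in $p$ and over $\eta$-white processes, the Wasserstein distance $W_1$ between the law of $t_w-m_w(x)$ and $\mathcal N(0,1)$ is $O(\sqrt{\snr(x)})+o(1)$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on the bound on $L\max_kw_k$. Note that $\sigma_w\asymp p/\sqrt{NL}$, and that the covariance of any segment of $x$ is at most $2I$. Put $\tilde Q=Q-\E Q$, and let $V$ be the average of $\tilde Q(n)^2$ over $1\le n\le N-2L$. By Lemma \ref{lem-quad},
\[
\E V=2\sum_{|\tau|<L}g(\tau)\|S(\tau)\|_F^2+\kappa\sum_a\|w*e_a\|_2^2 .
\]

\emph{Estimated terms.} The difference $V-\hat V$ is the square of the average of $\tilde Q$, and has mean $O(p/N)=o(\sigma_w)$. The estimates $\hat S_1,\hat S_2$ are unbiased and independent, so $\E\hat V_0$ is the first term of $\E V$. For fixed matrices $B(\tau)$, Lemma \ref{lem-quad} bounds the variance of $\sum_\tau\tr(B(\tau)^T\hat S_i(\tau))$ by $CN^{-1}\sum_\tau\|B(\tau)\|_F^2$. Conditioning on $\hat S_2$ therefore gives
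\[
\Var\hat V_0\le\frac{C}{NL^2}\sum_{|\tau|<L}\E\|\hat S_2(\tau)\|_F^2\le\frac{C}{NL^2}\Big(p+\frac{Lp^2}N\Big)=o(\sigma_w^2).
\]
It remains to study $(V-\E V)/\sigma_w$.

\emph{White Gaussian noise.} Here the variables $\chi_t=|x(t)|^2-p$ are i.i.d.\ with variance $2p$, and $(N-2L)V=\sum_{t,t'}\gamma_{tt'}\chi_t\chi_{t'}$. The weights satisfy $0\le\gamma_{tt'}\le g(t-t')$, with equality on the right unless $t$ is within $2L$ of an end of the record. The diagonal terms contribute $O(p^2/(NL^2))$ to $\Var V$. The others contribute $(1+o(1))\,8p^2N^{-1}\sum_\tau g(\tau)^2\sim\sigma_w^2$.

Grouping the indices $n$ in blocks of length $2L$ writes $(V-\E V)/\sigma_w$ as a sum of $O(N/L)$ centered, 1-dependent variables. Since $\E\tilde Q^6\le C(p/L)^3$, their third absolute moments are $O((L/N)^{3/2})$. The central limit theorem for 1-dependent arrays applies. As the variance is bounded, the convergence also holds in $W_1$.

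\emph{Comparison of two processes.} Let $x$ and $x^\circ$ be moving averages of length $L$ of a common sequence with independent entries as in Lemma \ref{lem-quad}. Suppose that their spectral densities are at most $2I$, and that $\E|x(n)-x^\circ(n)|^2\le\Delta p$. Then $Q-Q^\circ$ is the windowed sum of $(x-x^\circ)^T(x+x^\circ)$, a quadratic form whose matrix has Frobenius norm at most $C\sqrt{\Delta p}\,\|w\|_2$. For $Q$ and $Q^\circ$ the corresponding bound is $C\sqrt p\,\|w\|_2$. Lemma \ref{lem-quad} and the Cauchy--Schwarz inequality give $\E(\tilde Q^2-\tilde Q^{\circ2})^2\le C\Delta p^2/L^2$. These differences are $3L$-dependent in $n$, and hence
\[
\Var\{V-V^\circ\}\le C\Delta\,\sigma_w^2 .
\]

We use this twice. First replace the sources by independent Gaussian ones, which keeps the spectrum and costs $\Delta\le C\snr(x)$. The resulting process has the law of $\sqrt{1-\eta}\,u+v'$, where $u$ is standard white Gaussian noise and $v'$ is an independent Gaussian moving average of length $L$ with spectral density at most $2\eta I$. Replacing this process by $u$ costs $\Delta\le3\eta$.
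\end{proof}

The next lemma shows that one window is good for all channels at once.

\begin{lemma}\label{lem-window}
Fix $0<\epsilon<1/2$. In the setting of Theorem \ref{th-exact} there are windows with $\max_kw_k=O(1/L)$ such that, uniformly in $x$,
\[
m_w(x)\ge\Big(\frac{\snr(x)}\rho\Big)^2\Big(\frac\mu{\sqrt{1+\epsilon}}-o(1)\Big).
\]
\end{lemma}

\begin{proof}
Let $f$ be $f_\star$ dilated to $[0,1+\epsilon]$. It minimizes $\|f*f\|_2^2$ among densities on that interval, with value $\nu_\epsilon=\nu/(1+\epsilon)$. For any bounded density $u$ on the same interval, differentiating in the direction $u-f$ gives $\langle f*f,f*u\rangle\ge\nu_\epsilon$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-saddle}
\|f*u\|_2^2\ge\nu_\epsilon .
\end{equation}
Let $\varphi$ be a smooth density supported in $[0,\epsilon]$, and let $w_k$ be the integral of $f*\varphi$ over $[k/L,(k+1)/L]$. Then $L\|w*w\|_2^2\le\nu_\epsilon+o(1)$.

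For a probability vector $e$ on $\{0,\dots,L-1\}$, put $u=\sum_ke(k)\varphi(\cdot-k/L)$. Then $(w*e)(k)$ is the integral of $f*u$ over $[k/L,(k+1)/L]$, and $f*u$ is Lipschitz uniformly in $e$. So (\ref{eq-saddle}) gives $L\|w*e\|_2^2\ge\nu_\epsilon-o(1)$, uniformly in $e$.

The vector $\bar e=p^{-1}\sum_ae_a$ has total mass $\tr(\Sigma_s)/d\ge(1-\eta)\snr(x)$. By convexity, $m_w(x)\ge|\kappa|\sqrt{N/8}\,\|w*\bar e\|_2^2/\|w*w\|_2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-exact}(i)]
Use the window of Lemma \ref{lem-window}. By Proposition \ref{prop-clt}, a threshold $z_\alpha+o(1)$ gives level at most $\alpha$. If $\rho\le\snr(x)\le\sqrt\rho$, the rejection probability is at least $\Phi(\mu/\sqrt{1+\epsilon}-z_\alpha)-o(1)$. If $\snr(x)>\sqrt\rho$, then $m_w(x)\to\infty$ while $\E|t_w-m_w(x)|$ stays bounded, so the rejection probability tends to one. Let $\epsilon\to0$ slowly enough.
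\end{proof}

\begin{remark}[Length of the embedding]\label{rem-length}
Let $x$ be $0$-white and let $w$ be rectangular of length $m$. Then $m^2\Var Q-2pm$ is Mardia's excess kurtosis for an embedding of length $m$. If $e_a(k)=\rho/L$ and $m\le L$, then $m_w(x)\asymp\rho^2\sqrt{Nm}/L$. The shift of the statistic thus reaches the order of its null standard deviation only when $N\asymp L^2/(m\rho^4)$.

For $m=\lceil3L/2\rceil$, every probability vector $e$ on $\{0,\dots,L-1\}$ has $\|w*e\|_2^2\ge(m-L/2)/m^2$, while $\|w*w\|_2^2\sim2/(3m)$. The proof above then gives Theorem \ref{th-exact}(i) with $4/9$ in place of $\nu$. A rectangular window therefore retains $77\%$ of the efficiency of the optimal one.
\end{remark}

\section{Lower bounds for all tests}\label{sec-lower}

Given a channel with $\sup_\omega\|A(\omega)\|<1$, let the noise have spectral density $I-A(\omega)A(\omega)^*$. This is allowed in (\ref{eq-model}). The process $x$ is then $0$-white, and $\snr(x)=\mathcal E(A)$. Under $H$ we take standard white Gaussian noise.

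Put $N'=N+2L$, and let $\mathcal A$ be the block circulant matrix of the circular convolution by $A$ on $N'$ time points. Then $\|\mathcal A\|\le\sup_\omega\|A(\omega)\|$. The first $N$ blocks of the vector $y$ in (\ref{eq-y}) have the law of $x(1),\dots,x(N)$, so any test can be viewed as a function of $y$. For two channels,
\begin{equation}\label{eq-circ}
|\mathcal A^T\mathcal A'|_4^4=N'[A,A']^4 .
\end{equation}
When $A$ is random, the likelihood ratio of $y$ is the mean $\Lambda$ of $\Lambda_{\mathcal A}$ over $A$. Its second moment is the mean of $\E_0\{\Lambda_{\mathcal A}\Lambda_{\mathcal A'}\}$ over two independent channels.

\begin{proof}[Proof of Theorem \ref{th-rate}(ii)]
We may assume that $\rho^4N'/L$ is below a small constant, since the bound is trivial otherwise. Then $\rho$ is small as well. Use Lemma \ref{lem-prior} with $f=1$, $\ell=0$, $T=T_0$ and $r=1000\rho$, and condition the channel on $\mathcal E(A)\ge\rho$. By (c), this conditioning multiplies the mean of a nonnegative function of $(A,A')$ by at most $4$. By (a), Proposition \ref{prop-overlap} applies. From (\ref{eq-ov1}), (\ref{eq-circ}) and (b),
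\[
\E_0(\Lambda-1)^2\le4\,\E\big\{e^{CN'r^4Y/L}-1\big\}\le C\rho^4N'/L .
\]
For a test $\varphi$ of level at most $\alpha$, the power is at most $\E_0\{\varphi\Lambda\}\le\alpha+\E_0|\Lambda-1|$. This gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-exact}(ii)]
Fix $0<\epsilon<1/2$, and put $\mu_-=\mu/\sqrt{1+\epsilon}$ and $\mu_+=(1+\epsilon)^2\mu$. Choose $\ell$ such that $\int\min(f_\star,2^\ell)>1/(1+\epsilon)$. Use Lemma \ref{lem-prior} with $f=f_\star$, $r=(1+\epsilon)\rho$ and $T=\min(L,1/r)^{1/2}$. By (a), $\|\mathcal A\|$ and $\snr(x)$ tend to zero uniformly. By (d), $\snr(x)\ge\rho$ with probability tending to one. The power of a test $\varphi$ is therefore at most $\E_0\{\varphi\Lambda\}+o(1)$.

\emph{Second moment.} By (\ref{eq-circ}), $|\mathcal A^T\mathcal A'|_4^4=\lambda Y$, where
\[
\lambda=N'r^4/L\longrightarrow8\mu_+^2/(\nu\kappa^2).
\]
If $c_0$ is small enough, (b) shows that $e^{C\lambda Y}$ and $e^{\kappa^2\lambda Y/24}$ are bounded in mean square. The choice of $c_0$ does not depend on $\epsilon$, because the constants in (b) do not depend on $\ell$ or $T$. Since $Y\le3\nu+o_P(1)$, formula (\ref{eq-ov2}) yields
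\begin{equation}\label{eq-second}
\limsup\E_0\Lambda^2\le e^{\mu_+^2}.
\end{equation}

\emph{The likelihood ratio is close to a function of $t_w$.} Take the window of Lemma \ref{lem-window}, and let $Z\sim\mathcal N(0,1)$. For $b>0$, the function $k_b(z)=\min(b,e^{\mu_-z-\mu_-^2/2})$ is bounded, Lipschitz and nondecreasing. By Proposition \ref{prop-clt} and Lemma \ref{lem-window},
\[
\E_0k_b(t_w)^2\to\E k_b(Z)^2,\qquad \liminf\E_0\{\Lambda k_b(t_w)\}\ge\E k_b(Z+\mu_-).
\]
Both right-hand sides tend to $e^{\mu_-^2}$ as $b\to\infty$. Expanding the square and using (\ref{eq-second}), we obtain
\begin{equation}\label{eq-close}
\limsup_{b\to\infty}\ \limsup_{L\to\infty}\ \E_0\big(\Lambda-k_b(t_w)\big)^2\le e^{\mu_+^2}-e^{\mu_-^2}.
\end{equation}

\emph{Conclusion.} If $0\le\varphi\le1$ and $\E_0\varphi\le\alpha$, then
\[
\E_0\{\varphi k_b(t_w)\}\le\alpha k_b(z_\alpha)+\E_0\big(k_b(t_w)-k_b(z_\alpha)\big)_+ .
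\]
The right-hand side tends to $\E\{k_b(Z)1_{Z>z_\alpha}\}\le\Phi(\mu_--z_\alpha)$. With (\ref{eq-close}),
\[
\limsup\Pi^\star\le\Phi(\mu_--z_\alpha)+\big(e^{\mu_+^2}-e^{\mu_-^2}\big)^{1/2}.
\]
Let $\epsilon\to0$ and combine with part (i).
\end{proof}

\section{Concluding remarks}

An unknown channel of length $L$ divides the useful sample size of a normality test by $L$. Mardia's kurtosis of a long time embedding loses no more than this. In the range of Theorem \ref{th-exact}(ii), its windowed form is asymptotically minimax, so that no test based on polyspectra, characteristic functions or likelihoods has a better worst-case power.

Three questions remain open. First, for fixed $p$ the exact converse is proved only for $\mu^2\le c_0\sqrt p$. Beyond this range an exhaustive search over channels may do better, although Theorem \ref{th-rate} shows that it cannot change the order of the sample size. Second, we do not know whether the whitening term $pL\log(2pL)$ is needed for badly conditioned spectra. It has no effect on the order when $\rho^4p\log(2pL)\le1$. Third, the lower bounds do not cover skewed or heavy-tailed sources.

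\section{Appendices}\label{sec-app}

\subsection{Standard inequalities}\label{app-ineq}

Let $Y$ be a bounded function of independent variables, and let $Y^{[k]}$ be its value after the $k$th variable is resampled. Put $\mathcal V=\sum_k\E'|Y-Y^{[k]}|^2$, where $\E'$ averages over the resampling. For real $Y$, put $\mathcal V_+=\sum_k\E'(Y-Y^{[k]})_+^2$. The Efron--Stein inequality and its moment and exponential forms \citep[Chapters 3, 15 and 6]{BoucLM13} state that
\begin{itemize}
\item[(E1)] $\E|Y-\E Y|^2\le\E\mathcal V$;
\item[(E2)] $\E|Y-\E Y|^4\le C\,\E\mathcal V^2$;
\item[(E3)] $\E e^{Y-\E Y}\le\E e^{2\mathcal V_+}$ for real $Y$.
\end{itemize}
The first two hold for complex $Y$ by separating real and imaginary parts. We also use the following results.
\begin{itemize}
\item[(B)] Let $Z_b\preceq I$ be independent centered symmetric $d\times d$ matrices, with $\|\sum_b\E Z_b^2\|\le\sigma^2$. Then $\PP\{\lambda_{\max}(\sum_bZ_b)\ge t\}\le d\exp(-t^2/(2\sigma^2+2t/3))$ \citep[Theorem 1.4]{Trop12}.
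\item[(G1)] For a centered Gaussian law and symmetric convex sets, $\PP(\mathcal K\cap\mathcal K')\ge\PP(\mathcal K)\PP(\mathcal K')$ \citep{Roye14}. Taking $\mathcal K'$ to be a slab shows that conditioning on $\mathcal K$ does not increase the even moments of a linear form.
\item[(G2)] A standard normal vector conditioned on a convex set is a 1-Lipschitz image of a standard normal vector \citep{Caff00}. Hence it satisfies $\Var Y\le\E|\nabla Y|^2$, and $\PP\{Y-\E Y>t\}\le e^{-t^2/2}$ when $Y$ is 1-Lipschitz.
\end{itemize}

\subsection{Proof of Lemma \ref{lem-prior}}\label{app-prior}

\textbf{Construction.} Since $f_\star$ is unbounded, we cut $f$ into layers: $f_0=\min(f,1)$ and $f_j=\min(f,2^j)-\min(f,2^{j-1})$ for $1\le j\le\ell$. By Theorem \ref{th-auto}, $\int f_j\le C2^{-j}$. Let $w^{(j)}_k$ be the integral of $f_j$ over $[k/L,(k+1)/L]$. Then $w^{(j)}_k\le2^j/L$ and $\|w^{(j)}\|_2^2\le C/L$.

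Let $\gamma_j$ be the law of a channel $B$ with independent entries, those of $B_k$ being $\mathcal N(0,rw^{(j)}_k/p)$. Put $\|B\|_{(4)}^4=\frac1{2\pi}\int_0^{2\pi}\|B(\omega)\|^4d\omega$, and define the symmetric convex set
\[
\mathcal K_j=\Big\{B:\ \sup_\omega\|B(\omega)\|^2\le Tr,\quad \|B\|_{(4)}^2\le C_0r2^{-j}\Big\}.
\]
We take $A=\sum_{j\le\ell}A^{(j)}$, where the $A^{(j)}$ are independent and $A^{(j)}$ has the law $\gamma_j$ conditioned on $\mathcal K_j$. Property (a) is immediate.

Under $\gamma_j$, the real and imaginary parts of $B(\omega)$ are each a matrix with i.i.d.\ Gaussian entries of variance at most $Cr2^{-j}/p$. Hence $\|B(\omega)\|/\sqrt{r2^{-j}}$ has a sub-Gaussian tail with absolute constants. For a suitable absolute $C_0$, the second constraint thus holds with probability at least $1/2$. By Bernstein's inequality for trigonometric polynomials, $\sup_\omega\|B(\omega)\|$ is at most twice the maximum over $8L$ equally spaced frequencies. So (G1) gives
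\begin{equation}\label{eq-volume}
\gamma_j(\mathcal K_j)\ge\tfrac12(1-e^{-cT})^{8L}=\tfrac12e^{-\epsilon_TL},
\end{equation}
where $\epsilon_T\le1$ for $T\ge T_0$, and $\epsilon_T\to0$ as $T\to\infty$.

\medskip
\textbf{Property (b).} The bracket $[\cdot,\cdot]$ is symmetric, and is a seminorm in each argument. Column $a$ of $\sum_kB_k^TB'_{k+\tau}$ is the $\tau$th Fourier coefficient of column $a$ of $B(\omega)^*B'(\omega)$. Let $E_a(B')$ be the total energy of column $a$ of $B'$, which is at most $\|B'\|_{(4)}^2$. The Hausdorff--Young inequality for vector-valued functions, followed by H\"older's inequality, gives $[B,B']^4\le\|B\|_{(4)}^4\sum_aE_a(B')^2$. Therefore
\begin{equation}\label{eq-hy}
[B,B']\le\|B\|_{(4)}\min\Big\{\Big(\sum_k\|B'_k\|_F^2\Big)^{1/2},\ p^{1/4}\|B'\|_{(4)}\Big\}.
\end{equation}

Let $i\le j$. Let $B$ be layer $j$ of one of the two channels, and $B'$ layer $i$ of the other. Condition on $B$. By (G1) and Young's convolution inequality,
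\[
\E[B,B']^4\le3p\Big(\frac rp\Big)^2\sum_aE_a(B)^2\,\|w^{(i)}\|_2^2\le Cr^42^{-2j}/L .
\]
By the first bound in (\ref{eq-hy}), $[B,B']$ is Lipschitz in the standardized entries of $B'$, with constant $Cr2^{(i-j)/2}(pL)^{-1/2}$. By (G2), it exceeds its mean by at most this constant times a variable $Z\ge0$ with $\PP\{Z>t\}\le e^{-t^2/2}$. By the second bound in (\ref{eq-hy}), the excess is also at most $Cr2^{-(i+j)/2}p^{1/4}$. Taking the geometric mean of these two bounds, we find
\[
[B,B']\le Cr\,2^{-j/2}L^{-1/4}\big(1+Z^2/\sqrt p\big)^{1/4}.
\]
The weights $2^{-\max(i,j)/2}$ are summable over all pairs of layers. The triangle inequality and Jensen's inequality thus give
\[
Y\le C\Big(1+p^{-1/2}\sum_{i,j}\pi_{ij}Z_{ij}^2\Big)
\]
for some probability weights $\pi_{ij}$. Since $\E e^{tZ^2}\le(1-2t)^{-1}$ for $0\le t<1/2$, another use of Jensen's inequality proves (b).

\medskip
\textbf{Property (c).} Before conditioning, $\mathcal E(A)/r$ has the law of $\chi^2_n/n$ with $n=p^2L$. It is below $1/1000$ with probability at most $(e/1000)^{L/2}$. By (\ref{eq-volume}), the conditional probability is at most $2e^L(e/1000)^{L/2}<1/2$.

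\medskip
\textbf{Property (d).} Constants may now depend on $\ell$. Let $w=\sum_{j\le\ell}w^{(j)}$, so that $w_k\le C/L$ and $\sum_kw_k=\int\min(f,2^\ell)$. Before conditioning, $\mathcal E(A)/r$ deviates from $\sum_kw_k$ by more than a fixed $t>0$ with probability at most $2e^{-c_tL}$. By (\ref{eq-volume}), conditioning multiplies this by $e^{o(L)}$. This proves the statement on $\mathcal E(A)$.

Let $M_{ab}(\tau)$ be the entries of $\sum_kA_k^TA'_{k+\tau}$. They are linear in each channel. By (G1), applied to $A$ and then to $A'$, their even moments are at most those computed without conditioning. Without conditioning, each is a sum of independent products of two Gaussian variables. Hence
\[
\E M_{ab}(\tau)^4\le\frac{3r^4}{p^2}\Big(\sum_kw_kw_{k+\tau}\Big)^2+\frac{Cr^4}{p^3L^3},\qquad
\E M_{ab}(\tau)^6\le\frac{Cr^6}{p^3L^3}.
\]
Summing over $a,b,\tau$ gives $\E Y\le3L\|w*w\|_2^2+C/L\le3\|f*f\|_2^2+o(1)$.

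The gradient of $[A,A']^4$ with respect to $A$ has squared norm at most $16\sup_\omega\|A'(\omega)\|^2\sum_{a,b,\tau}M_{ab}(\tau)^6$, and likewise with $A$ and $A'$ exchanged. Passing to standardized entries multiplies this by at most $Cr/(pL)$. By (G2) and (a),
\[
\Var Y\le C\,\frac{L^2}{r^8}\cdot\frac r{pL}\cdot Tr\cdot p^2L\cdot\frac{r^6}{p^3L^3}=\frac{CT}{p^2L}\longrightarrow0 .
\]
This completes the proof. \hfill$\Box$

\end{document}
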